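# Mixing of Associated Data in Deconvolution Problems: Sharp Covariance Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifetimes are often modelled as associated rather than mixing, and they are often recorded with additive errors. This paper determines when the errors make the recorded sequence mixing. For an error density of bounded variation with finite variance, covariance decay of order $j^{-a}$ guarantees strong mixing if and only if $a>2$. The same threshold governs absolute regularity when the lifetimes are increasing functions of independent variables. For general associated lifetimes, the threshold for absolute regularity is instead exponential. A sufficiently fast exponential decay guarantees it. No subexponential decay does so for bounded errors, and no decay $\exp(-j^\gamma)$ with $\gamma<1$ does so for Gaussian errors. The results also apply to integer-valued associated sequences observed without error.

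## 1. Introduction

The hazard rate of a lifetime is seldom estimated from ideal data. Components that share a load or an environment have dependent lifetimes, and the recording process adds an error. The usual description is the *convolution model*

$$Y_i=X_i+e_i,\qquad i\in\mathbb Z. \tag{1}$$

Here the latent sequence $(X_i)$ is strictly stationary, and the errors are i.i.d. and independent of it. In reliability theory, the dependence among the lifetimes is commonly described as follows.

**Definition 1** (Esary et al., 1967). A random vector $V$ is *associated* if $\operatorname{Cov}(\varphi(V),\psi(V))\ge0$ for all coordinatewise nondecreasing $\varphi,\psi$ for which the covariance exists. A sequence is associated if all its finite subvectors are.

Independent variables are associated. Association is preserved by nondecreasing maps, by unions of independent families and by limits in distribution.

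Association is convenient because its strength is measured by covariances alone. It does not imply mixing, even when the covariances decay geometrically (Andrews, 1984). Deconvolution has therefore been studied separately under the two notions. Masry (1993) and Comte et al. (2008) treat mixing and related conditions. Masry (2003) treats the density of associated data, and Benjrada (2025) treats their hazard rate, motivated by data that are associated without being strongly mixing.

An estimator, however, depends only on $(Y_i)$. The relevant question is whether the *observed* sequence is mixing. Absolute regularity is of particular interest. It allows distant blocks to be replaced by independent ones in an arbitrary statistic (Berbee, 1979), and it underlies the empirical process theory of Doukhan et al. (1995). Covariance inequalities apply directly only to smooth statistics.

Some related facts are known. Covariances bound the strong mixing coefficients of integer-valued associated variables (see Bulinski and Shashkin, 2007) and of associated point processes (Poinas et al., 2019). Smooth innovations make many linear processes absolutely regular (Pham and Tran, 1985). Without association, strong mixing does not imply absolute regularity (see Bradley, 2005). Kahn (2022) showed that an associated vector need not be an increasing function of independent variables. We know of no earlier result that identifies the covariance decay needed for either kind of mixing in model (1), or for absolute regularity of integer-valued associated sequences.

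We show that the two kinds of mixing have very different thresholds. Strong mixing sets in just beyond the decay $j^{-2}$. So does absolute regularity in the usual models of association. Our main result is that, for general associated sequences, absolute regularity requires decay on the exponential scale. Its proof constructs stationary associated sequences whose past and distant future have almost exponentially small covariances, although their joint law is singular with respect to the product law.

The proofs borrow four tools:

- the covariance inequality of Newman (1984) and Birkel (1988);
- dithered quantization (Zamir and Feder, 1992; Hegazy and Li, 2022);
- the small bilinear norm of the inner product modulo two (Lindsey's lemma; see Chor and Goldreich, 1988);
- the monotone mixture argument of Jogdeo (1978).

The paper is arranged as follows.

- **Section 2** gives the notation and assumptions.
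- **Section 3** states the results.
- **Section 4** describes what remains open.
- **Section 5** contains the proofs.

## 2. Coefficients and Assumptions

### 2.1. Mixing coefficients

Let $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. For random elements $U,V$, put

$$\alpha(U,V)=\sup_{A,B}\big|\operatorname{Cov}(\mathbf 1_{U\in A},\mathbf 1_{V\in B})\big|,\qquad \beta(U,V)=d_{TV}\big(\mathcal L(U,V),\mathcal L(U)\otimes\mathcal L(V)\big).$$

Write $Y_I=(Y_i)_{i\in I}$. Let $\alpha_Y(n)$ and $\beta_Y(n)$ be these coefficients for the pair $Y_{(-\infty,0]}$, $Y_{[n,\infty)}$. Each is the supremum of its values over finite subsets of the two half-lines, and $2\alpha_Y(n)\le\beta_Y(n)$. The sequence is *strongly mixing* if $\alpha_Y(n)\to0$, and *absolutely regular* if $\beta_Y(n)\to0$.

### 2.2. Assumptions and Notation

The letter $C$ denotes a positive constant whose value may change.

**(H1) The latent sequence.** $(X_i)$ is strictly stationary and associated, with finite variance $\sigma^2$.

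**(H2) The error density.** The errors have a density $r$ whose total variation on $\mathbb R$ is finite. We denote this variation by $2\kappa$.

**(H3) Monotone representation.** Every finite subvector of $(X_i)$ has the law of a coordinatewise nondecreasing function of a sequence of independent real random variables.

We write

$$c_j=\operatorname{Cov}(X_0,X_j),\qquad R_n=\sum_{i\le 0,\ j\ge n}c_{j-i}=\sum_{j\ge n}(j-n+1)c_j .$$

An *envelope* is a nonincreasing function $\theta:\{1,2,\dots\}\to(0,1]$.

### 2.3. Comments on hypotheses

For a unimodal density, $\kappa=\|r\|_\infty$. Thus (H2) covers Laplace, Gaussian, Cauchy, uniform and triangular errors. The characteristic function of the error may have zeros. Assumption (H3) is imposed only where stated.

**Example 2.** Assumption (H3) holds for linear processes with nonnegative coefficients, for moving minima and for common shock models. By successive quantile transforms, it also holds for stochastically monotone Markov chains.

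**Example 3.** Let $X_j=(X_{j-1}+\varepsilon_j)/2$, where the $\varepsilon_j$ are independent fair bits. This sequence satisfies (H1) and (H3), with $c_j=2^{-j}/12$. It is not strongly mixing, since $X_n$ determines the whole past. Integer-valued errors do not help, since $X_n$ is then the fractional part of $Y_n$. Some smoothness of the errors is therefore necessary.

**Proposition 4.** *Assume (H2). For a finite set $I$ and $x\in\mathbb R^I$, let $\mu_x$ be the law of $x+e_I$. Then $d_{TV}(\mu_x,\mu_{x'})\le\kappa\|x-x'\|_1$.*

This follows from $\int|r(y-h)-r(y)|\,dy\le2\kappa|h|$ by changing one coordinate at a time.

## 3. Main Results

We treat strong mixing first and absolute regularity second.

### 3.1. Strong Mixing

**Theorem 5.** *Under (H1) and (H2), $\alpha_Y(n)\le\kappa^2R_n$. In particular, $(Y_i)$ is strongly mixing if $\sum_j jc_j<\infty$.*

This bound is a short extension of the known one for integer-valued variables. The next theorem shows that the summability condition is sharp.

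**Theorem 6.** *Suppose that one of the following holds:*

1. *$Ee_0^2<\infty$ and $\theta(j)=j^{-2}$;*
2. *$e_0$ is bounded and $\theta$ is an envelope with $\sum_j j\theta(j)=\infty$.*

*Then there is a nonnegative integer-valued sequence $(X_i)$ satisfying (H1) and (H3), with $c_j=O(\theta(j))$, such that $(Y_i)$ is not strongly mixing.*

**Remark 7.** Benjrada (2025) assumes $\sum j^\mu c_j<\infty$ for some $\mu>1$. Under (H2), the observations in that setting are always strongly mixing, with $\alpha_Y(n)=o(n^{1-\mu})$.

### 3.2. Absolute Regularity

**Theorem 8.** *Under (H1)–(H3), $\beta_Y(n)\le2\kappa^2R_n$.*

It is natural to expect that (H3) is only a convenience here. The next two theorems show that removing it moves the threshold from the polynomial to the exponential scale.

**Theorem 9.** *Assume (H1) and (H2). If $c_j=O(q^{-j})$ for some $q>2+5\kappa\sigma$, then $(Y_i)$ is absolutely regular.*

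**Theorem 10.** *Suppose that one of the following holds:*

1. *$e_0$ is bounded and $\theta$ is an envelope with $\log\theta(j)=o(j)$;*
2. *$P(|e_0|>t)\le C\exp(-t^\tau/C)$ for some $\tau>0$ and all $t>0$, and $\theta(j)=\exp(-j^\gamma)$ with $0<\gamma<\min(1,\tau/2)$.*

*Then there is a nonnegative integer-valued sequence $(X_i)$ satisfying (H1), with $c_j=O(\theta(j))$, such that*

$$\beta_Y(n)=1\qquad\text{for every }n\ge1 .$$

Combining these statements gives the thresholds.

**Corollary 11.** *Fix an error law with finite variance that satisfies (H2).*

1. *Under (H1), the bound $c_j=O(j^{-a})$ guarantees strong mixing if and only if $a>2$.*
2. *Under (H1) and (H3), the same bound guarantees absolute regularity if and only if $a>2$.*
3. *Suppose the errors are Gaussian or bounded. Under (H1), the bound $c_j=O(\exp(-j^\gamma))$ guarantees absolute regularity if $\gamma>1$, and does not if $\gamma<1$.*

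**Remark 12.**

(a) If $(X_i)$ is integer-valued and the errors are uniform on $(0,1)$, then $(X_i)$ and $(Y_i)$ have the same mixing coefficients. The theorems therefore apply, with $\kappa=1$, to integer-valued associated sequences without errors.

(b) The lifetimes in Theorems 6 and 10 can be given a smooth density. Take independent $U_i$ with a common smooth density supported in $[0,1]$, apply the theorem to the errors $e_i+U_i$, and replace $X_i$ by $X_i+U_i$.

(c) Apply Theorem 10 with uniform errors and $\theta(j)=\exp(-\sqrt j)$. By Theorem 8, the resulting sequence violates (H3). The distinction found by Kahn (2022) thus affects the asymptotic behaviour of stationary sequences.

The proof of Theorem 9 also gives a comparison with independent data that requires neither (H3) nor fast decay.

**Corollary 13.** *Under (H1) and (H2), for all $d,N\ge1$,*

$$d_{TV}\big(\mathcal L(Y_d,Y_{2d},\dots,Y_{Nd}),\ \mathcal L(Y_0)^{\otimes N}\big)\le2\kappa^2N\sum_{k\ge1}c_{kd}.$$

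Suppose $c_j=O(j^{-a})$ with $a>1$, and keep every $d$-th of $n$ observations, where $n^{1/(a+1)}\ll d\ll n$. The bound then tends to zero. Every hazard rate estimator, confidence band or shape test designed for independent contaminated data keeps its limit law and asymptotic level on this subsample.

## 4. Future Directions

### 4.1. The Case of Slow Exponential Decay

Theorems 9 and 10 locate the threshold on the exponential scale, but they do not determine its base. We do not know whether $c_j=O(q^{-j})$ suffices for every $q>1$. The proof of Theorem 9 requires $\log q$ to exceed the entropy of one quantized observation.

### 4.2. The Case of Other Error Laws

For Laplace errors, Theorem 10 excludes every polynomial rate and every $\gamma<1/2$. The range $1/2\le\gamma\le1$ remains open. For unbounded errors, the threshold may also be lower when the lifetimes are bounded, since our construction uses rare large values. Errors with unbounded densities fall outside (H2).

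## 5. Proofs and Auxiliary Results

We begin with the classical covariance inequality.

**Lemma 14** (Newman, 1984; Birkel, 1988). *Let $\varphi,\psi,\tilde\varphi,\tilde\psi$ be square-integrable functions of an associated vector. If $\tilde\varphi\pm\varphi$ and $\tilde\psi\pm\psi$ are nondecreasing, then $|\operatorname{Cov}(\varphi,\psi)|\le\operatorname{Cov}(\tilde\varphi,\tilde\psi)$.*

To see this, expand $\operatorname{Cov}(\tilde\varphi+\varphi,\tilde\psi\pm\psi)+\operatorname{Cov}(\tilde\varphi-\varphi,\tilde\psi\mp\psi)\ge0$.

### Proof of Theorem 5

For disjoint finite sets $I,J$,

$$\operatorname{Cov}(\mathbf 1_{Y_I\in A},\mathbf 1_{Y_J\in B})=\operatorname{Cov}\big(\mu_{X_I}(A),\mu_{X_J}(B)\big).$$

By Proposition 4, Lemma 14 applies with $\tilde\varphi=\kappa\sum_IX_i$ and $\tilde\psi=\kappa\sum_JX_j$. It gives the bound $\kappa^2\sum_{i\in I,j\in J}c_{j-i}$. ∎

### Proof of Theorem 6

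We superpose independent layers. Layer $k$ has positive integer parameters $n_k,A_k$ and a parameter $\delta_k\in[0,1/400]$. A positive integer $h$ is common to all layers.

In layer $k$, take independent variables $\omega_i\sim\mathrm{Bernoulli}(\delta_k/n_k)$ and *marks* $M_i\sim\mathrm{Bernoulli}(1/n_k)$. Put

$$W_i=\max_{0\le t<4n_k}\omega_{i-t},\qquad X_i^{(k)}=M_i(A_k+hW_i),\qquad X_i=\max_kX_i^{(k)} .$$

If $\sum_k(A_k+h)^2/n_k<\infty$, then (H1) and (H3) hold. We have $P(W_i=1)\le4\delta_k$. Comparing the maximum with the sum in Lemma 14 gives, for $j\ge1$,

$$c_j\le\sum_k\operatorname{Cov}(X_0^{(k)},X_j^{(k)})\le4h^2\sum_{k:\,4n_k>j}\delta_kn_k^{-2}. \tag{2}$$

Let $I_k=[-n_k,0)$ and $J_k=[n_k,2n_k)$. Let $G_k$ be the event that, in layer $k$, both intervals contain a mark and $\omega_t=1$ for some $t\in[-2n_k,-n_k)$. On $G_k$, we have $W_i=1$ throughout $I_k\cup J_k$. The $G_k$ are independent, and $\delta_k/3\le P(G_k)\le\delta_k$.

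*Case 1.* Take $\delta_k=\delta=1/400$, and choose $h$ with $P(|e_0|\ge h/2)\le\delta$. Since $t^2P(|e_0|>t)\to0$, we can choose the other parameters successively so that

$$A_k\ge2(A_{k-1}+h),\qquad n_k\ge2^kn_{k-1},\qquad A_k^2/n_k\le2^{-k},\qquad n_kP(|e_0|>A_k/2)\le2^{-k}.$$

Then (2) gives $c_j=O(j^{-2})$.

Let $\mathcal A$ be the event that $Y_i>A_k+h/2$ for some $i\in I_k$, and define $\mathcal B$ likewise with $J_k$. Such an exceedance requires a mark of a higher layer, or an error above $A_k/2$, or a mark of layer $k$ at which $W_i=1$ or $e_i>h/2$. Hence $P(\mathcal A)$ and $P(\mathcal B)$ are at most $5\delta+o(1)$. On the other hand, $P(\mathcal A\cap\mathcal B)\ge(1-\delta)^2P(G_k)\ge\delta/4$. Therefore

$$\liminf_k\alpha_Y(n_k)\ge\delta/4-25\delta^2>0 .$$

*Case 2.* Replace $\theta(j)$ by $\min(\theta(j),j^{-2})/100$. By Cauchy condensation, the bounded sequence $v_k=4^k\theta(2^{k+2})$ has a divergent sum. Set

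$$n_k=2^k,\qquad h>2\|e_0\|_\infty,\qquad A_k=2kh,\qquad\delta_k=v_k-v_{k+1}/4 .$$

Then $0\le\delta_k\le1/400$ and $\sum\delta_k=\infty$. The sum in (2) telescopes, so $c_j\le4h^2\theta(j)$. Also, $Y_i$ determines $X_i$.

Given $K$, choose $K'$ with $\delta:=\sum_{k=K}^{K'}\delta_k\in[1/400,1/200]$. Let $\mathcal A$ be the event that $X_i=(2k+1)h$ for some $k\in[K,K']$ and $i\in I_k$. Define $\mathcal B$ likewise with $J_k$. Each event has probability at most $4\delta$.

Both events occur on $G_k$, unless the first mark of layer $k$ in $I_k$ or in $J_k$ coincides with a mark of a higher layer. Given $G_k$, this has probability at most $2^{1-k}$. Since $P(\bigcup_{k=K}^{K'} G_k)\ge1-\exp(-\delta/3)\ge\delta/4$, we obtain

$$\alpha_Y(2^K)\ge\delta/4-2^{1-K}\delta-16\delta^2 .$$

This stays bounded away from zero as $K\to\infty$. ∎

### Proof of Theorem 8

Fix disjoint finite sets $I,J$ and a Borel set $B\subset\mathbb R^I\times\mathbb R^J$. Put $\Psi(x,y)=(\mu_x\otimes\mu_y)(B)$. The signed measure $(\mu_x-\mu_{x'})\otimes(\mu_y-\mu_{y'})$ has total mass zero, so Proposition 4 gives

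$$|\Psi(x,y)-\Psi(x,y')-\Psi(x',y)+\Psi(x',y')|\le2\kappa^2\|x-x'\|_1\|y-y'\|_1. \tag{3}$$

Write $(X_I,X_J)=(F(\omega),G(\omega))$ as in (H3), and first suppose that $\omega$ has finitely many coordinates. Let $\omega'$ be an independent copy. Obtain $\omega^{(k)}$ from $\omega$ by replacing the first $k$ coordinates with those of $\omega'$. Obtain $\omega^{[k]}$ by replacing only the $k$-th. Exchanging $\omega_k$ and $\omega_k'$ shows that

$$E\Psi(F(\omega),G(\omega^{(k-1)}))-E\Psi(F(\omega),G(\omega^{(k)})) \tag{4}$$

is half the expectation of the mixed difference in (3), taken at

$$x=F(\omega),\quad x'=F(\omega^{[k]}),\quad y=G(\omega^{(k-1)}),\quad y'=G(\omega^{(k)}).$$

Every coordinate of $x-x'$ and $y-y'$ has the sign of $\omega_k-\omega_k'$ or vanishes. Thus $\|x-x'\|_1\|y-y'\|_1$ equals the mixed difference of $\Psi_0(x,y)=(\sum x_i)(\sum y_j)$. It follows that (4) is at most $2\kappa^2$ times the same expression for $\Psi_0$, in absolute value. Summing over $k$ gives

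$$\beta(Y_I,Y_J)\le2\kappa^2\operatorname{Cov}\Big(\sum_IX_i,\sum_JX_j\Big).$$

For infinite $\omega$, replace $F$ and $G$ by their conditional expectations given the first $N$ coordinates. These are nondecreasing and converge in $L^2$. Since $\Psi$ is bounded and continuous, the inequality passes to the limit. ∎

### Proof of Theorem 9 and Corollary 13

*Step 1: the errors as a quantization.* Take the lower semicontinuous version of $r$, and draw $(e,T)$ uniformly under its graph. Let $(l,l+D)$ be the component of $\{r>T\}$ that contains $e$. Given $(l,D)$, the variable $e$ is uniform on this interval. By the coarea formula,

$$E[1/D]=\int_0^\infty\#\{\text{components of }\{r>t\}\}\,dt=\kappa .$$

For $i\ge0$, take independent copies $(l_i,D_i)$ and independent uniform variables $U_i$ on $(0,1)$. Call this collection $\Theta$. It is independent of $X$ and of the errors at positive times. Define

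$$Z_i=\lfloor X_{-i}/D_i+U_i\rfloor,\qquad Y_{-i}=l_i+D_i(Z_i+1-U_i).$$

This reproduces the law of model (1), because $\lfloor w+U\rfloor+1-U$ is uniform on $(w,w+1)$ for each real $w$. Since $E\lfloor w+U\rfloor=w$,

$$E\operatorname{Cov}(Z_i,X_j\mid\Theta)=\kappa c_{i+j}. \tag{5}$$

Let $p_i(z)=P(Z_i=z\mid\Theta)$ and $\iota_i=-\log p_i(Z_i)$. Given $D_0$, the number $p_0(z)$ is the density of $X_0/D_0-U'$ at $z-U_0$, where $U'$ is an independent uniform variable. Hence $E[\iota_0\mid D_0]$ is the differential entropy of this density. The Gaussian entropy bound and Jensen's inequality give

$$E\iota_0\le\tfrac12E\log\big(2\pi\mathrm e\,(\sigma^2D^{-2}+\tfrac1{12})\big)\le\log(2+5\kappa\sigma). \tag{6}$$

*Step 2: a general bound.* We claim that for $m\ge0$, a finite set $J\subset[1,\infty)$ and numbers $N_0,\dots,N_m\ge1$,

$$\beta(Y_{[-m,0]},Y_J)\le P\Big(\exists\, i\le m:\ \sum_{k<i}\iota_k>\log N_i\Big)+2\kappa^2\sum_{i=0}^mN_i\sum_{j\in J}c_{i+j}. \tag{7}$$

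Put $Z=(Z_0,\dots,Z_m)$. The vector $Y_{[-m,0]}$ is a function of $(\Theta,Z)$, and $\Theta$ is independent of $Y_J$. So the left side of (7) is at most the expectation of $\beta(Z,Y_J)$ computed with $\Theta$ fixed.

Fix $\Theta$. Then $Z$ is a nondecreasing function of $X$, and

$$\beta(Z,Y_J)=\sum_z\sup_B\operatorname{Cov}\big(\mathbf 1_{Z=z},\mu_{X_J}(B)\big).$$

Call $z$ *typical* if $\prod_{k<i}p_k(z_k)\ge1/N_i$ for every $i\le m$. Typical vectors have at most $N_i$ distinct prefixes $(z_0,\dots,z_{i-1})$. An atypical $z$ contributes at most $P(Z=z)$, which accounts for the first term of (7).

Order $\mathbb Z^{m+1}$ lexicographically, with the *last* coordinate most significant. Then $\mathbf 1_{Z=z}=\mathbf 1_{Z\succeq z}-\mathbf 1_{Z\succ z}$ is a difference of nondecreasing functions. By Lemma 14 and Proposition 4, a finite set $\mathcal T$ of typical vectors contributes at most

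$$\kappa\operatorname{Cov}\Big(\Phi(Z),\sum_JX_j\Big),\qquad\text{where}\quad\Phi(w)=\sum_{z\in\mathcal T}(\mathbf 1_{w\succeq z}+\mathbf 1_{w\succ z}).$$

Let $w'$ be obtained by increasing $w_i$ by one. A vector $z$ with $w\prec z\preceq w'$ is determined by its prefix $(z_0,\dots,z_{i-1})$. The same holds when $w\preceq z\prec w'$. Hence $0\le\Phi(w')-\Phi(w)\le2N_i$.

By Lemma 14, we may replace $\Phi(Z)$ with $2\sum_iN_iZ_i$ in the bound. Let $\mathcal T$ exhaust the typical vectors, average over $\Theta$, and use (5). This proves (7).

*Step 3: conclusion.* A stationary associated sequence whose covariances tend to zero is ergodic (Newman, 1984). Its product with an i.i.d. sequence is also ergodic, so $(\iota_i)$ is stationary and ergodic.

Choose $q_0\in(2+5\kappa\sigma,q)$, and take $N_i=Kq_0^i$ with $K\ge1$. From (7),

$$\beta_Y(n)\le P\Big(\sup_i\sum_{k<i}(\iota_k-\log q_0)>\log K\Big)+CKq^{-n}.$$

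The supremum is finite almost surely, by (6) and the ergodic theorem. Letting $n\to\infty$ and then $K\to\infty$ proves Theorem 9.

With $m=0$ and $N_0=1$, inequality (7) reads $\beta(Y_0,Y_J)\le2\kappa^2\sum_Jc_j$. Separating $Y_d,Y_{2d},\dots$ one at a time from the later observations proves Corollary 13. ∎

### Auxiliary results for Theorem 10

We shall join two distant blocks by a parity constraint. The constraint disappears when any one cell of either block is averaged out. This lets a short-range positive interaction absorb its effect on the covariance of increasing functions. The only terms not absorbed are products of a function of one block and a function of the other. An inner product in the constraint makes these terms exponentially small.

Fix integers $\ell,m\ge1$ and a number $p\in(0,1/2]$. Put

$$\rho=1-2^{-1/\ell}\le1/\ell,\qquad\eta=p/50,\qquad\epsilon=\exp(-p^2m/4),$$

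and assume $\epsilon\le1/2$.

A *block* consists of *cells* $s_0,\dots,s_m\in\{0,1\}^\ell$ and bits $b=(b_1,\dots,b_m)$. All bits are independent. Those in the cells are Bernoulli$(\rho)$, and the $b_k$ are Bernoulli$(p)$. Each cell is zero with probability $1/2$. Therefore the sign

$$\chi=\prod_{k=0}^m(-1)^{\mathbf 1\{s_k\ne0\}}$$

has mean zero when averaged over any one cell.

A function of a block is *admissible* if:

- it is nondecreasing in every bit;
- it does not decrease when some $b_k$ is changed from $0$ to $1$ while $s_{k-1}$ and $s_k$ are changed arbitrarily.

We write $\bar\varphi=\varphi-E\varphi$.

**Lemma 15.** *Let $\varphi,\psi$ be admissible. Let each of $\zeta,\zeta'$ be the product of $\chi$ and a function of $b$ bounded by one in absolute value. Then*

$$|E[\zeta\bar\varphi\bar\psi]|\le\frac{22}p\operatorname{Cov}(\varphi,\psi),\qquad|E[\zeta\varphi]\,E[\zeta'\psi]|\le\frac2p\operatorname{Cov}(\varphi,\psi).$$

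*Proof.* Let $E_k$ denote averaging over $s_0,\dots,s_k$ and $b_1,\dots,b_k$, and let $E_{-1}$ be the identity. Put $d_k=E_{k-1}-E_k$ and $w_k=E[d_k\varphi\,d_k\psi]$. Then $\operatorname{Cov}(\varphi,\psi)=\sum_{k=0}^mw_k$. Each $w_k$ is nonnegative, because independent bits are associated.

Fix $k\ge1$. Let $\varphi^*$ be $\varphi$ evaluated at $b_k=0$ and $s_{k-1}=s_k=(1,\dots,1)$, and define $\psi^*$ likewise. By admissibility, $\varphi-\varphi^*$ and $\psi-\psi^*$ are both nonpositive when $b_k=0$, and both nonnegative when $b_k=1$. Set

$$u=E_{k-1}(\varphi-\varphi^*),\qquad v=E_{k-1}(\psi-\psi^*).$$

Then $uv\ge0$, $E_{k-1}|\varphi-\varphi^*|=|u|$ and $d_k\varphi=u-E_ku$. The same identities hold for $\psi$ and $v$.

Let $u_0\le0\le u_1$ be the averages of $u$ over $s_k$ at $b_k=0$ and $b_k=1$, and define $v_0,v_1$ likewise. Conditioning on $b_k$ and using the association of $s_k$ gives

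$$E_k[d_k\varphi\,d_k\psi]\ge p(1-p)(u_1-u_0)(v_1-v_0)\ge\frac p2\,E_k|u|\,E_k|v| .$$

Consequently,

$$E\big[E_k|u|\,E_k|v|\big]\le\frac{2w_k}p,\qquad E[uv]=w_k+E[E_ku\,E_kv]\le\frac{3w_k}p. \tag{8}$$

The function $\varphi^*d_k\psi$ does not depend on $s_{k-1}$, so it is orthogonal to $\zeta$. By (8),

$$|E[\zeta\varphi\,d_k\psi]|=|E[\zeta(\varphi-\varphi^*)d_k\psi]|\le E\big[|u|(|v|+E_k|v|)\big]\le\frac{5w_k}p. \tag{9}$$

Functions that do not depend on $s_0$ are also orthogonal to $\zeta$. Expanding $\bar\varphi=\sum d_k\varphi$ and $\bar\psi=\sum d_k\psi$ therefore gives

$$E[\zeta\bar\varphi\bar\psi]=E[\zeta\,d_0\varphi\,d_0\psi]+\sum_{k=1}^mE\big[\zeta(\varphi\,d_k\psi+\psi\,d_k\varphi)\big].$$

For the first term, use the notation above with $k=1$. Since $d_0\varphi=(\varphi-\varphi^*)-u$, and similarly for $\psi$,

$$E|d_0\varphi\,d_0\psi|\le E[(\varphi-\varphi^*)(\psi-\psi^*)]+3E[uv]=w_0+4E[uv]\le w_0+\frac{12w_1}p .$$

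Together with (9), this proves the first inequality.

For the second, take $k=m$. Then $|E[\zeta\varphi]|=|E[\zeta(\varphi-\varphi^*)]|\le E_m|u|$, and likewise $|E[\zeta'\psi]|\le E_m|v|$. Now apply (8). ∎

Let $\mu$ be the law of two independent blocks $x,y$. Define

$$\xi(x,y)=\chi(x)\chi(y)(-1)^{\sum_kb_k(x)b_k(y)},\qquad\nu=(1+\eta\xi)\mu .$$

The probability measure $\nu$ has the following property:

$$\nu\text{ and }\mu\text{ agree after any one cell is omitted.} \tag{10}$$

Let $\Gamma$ be independent of $(x,y)$, with $P(\Gamma=1)=P(\Gamma=-1)=\epsilon$ and $P(\Gamma=0)=1-2\epsilon$. A function of $(x,y,\Gamma)$ is *admissible* if it is admissible in each block, and does not decrease when $\Gamma$ increases while $(x,y)$ changes arbitrarily.

**Lemma 16.** *If $(x,y)$ has law $\nu$, any two admissible functions of $(x,y,\Gamma)$ have nonnegative covariance.*

*Proof.* The upper level sets of an admissible function have admissible indicators. It therefore suffices to treat indicators.

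First let $\varphi,\psi$ be indicators that depend on $(x,y)$ only and are admissible in each block. Expectations are under $\mu$ unless marked $\nu$, and $E_x,E_y$ average over one block. We have

$$\operatorname{Cov}_\nu(\varphi,\psi)=\operatorname{Cov}(\varphi,\psi)+\eta E[\xi\bar\varphi\bar\psi]-\eta^2E[\xi\varphi]E[\xi\psi]. \tag{11}$$

Put $\varphi_1=E_y\bar\varphi$ and $\varphi_2=E_x\bar\varphi$, and similarly for $\psi$. Then

$$\operatorname{Cov}(\varphi,\psi)=E\operatorname{Cov}_x(\varphi,\psi)+\operatorname{Cov}(\varphi_2,\psi_2),$$

and both terms are nonnegative. Since $E[\xi\varphi_2\psi_2]=0$,

$$\begin{aligned}E[\xi\bar\varphi\bar\psi]={}&E[\xi(\varphi-E_x\varphi)(\psi-E_x\psi)]+E[\xi(\varphi-E_y\varphi)\psi_2]\\&+E[\xi\varphi_2(\psi-E_y\psi)]+E[\xi(\varphi_1\psi_2+\varphi_2\psi_1)].\end{aligned}$$

Apply Lemma 15 in $x$ to the first term, and in $y$ to the next two. These three terms are bounded in absolute value, in total, by

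$$\frac{22}p\big(E\operatorname{Cov}_x(\varphi,\psi)+2\operatorname{Cov}(\varphi_2,\psi_2)\big)\le\frac{44}p\operatorname{Cov}(\varphi,\psi).$$

Next apply the second part of Lemma 15 to $\varphi(x,\cdot)$ and $\psi(x',\cdot)$, and average over independent $x,x'$. This gives $|E[\xi\varphi]E[\xi\psi]|\le(2/p)\operatorname{Cov}(\varphi_2,\psi_2)$.

It remains to bound the term containing $\varphi_1\psi_2+\varphi_2\psi_1$. On $L^2(\mathrm{Bernoulli}(p))$, the kernel $(-1)^{bb'}$ has two eigenvalues. Their squares sum to one and their product is $-2p(1-p)$. Both are therefore at least $p$ in absolute value, and the operator norm is at most $\sqrt{1-p^2}$. The $m$-fold tensor power has norm at most $\epsilon^2$.

Apply this to $E[\chi(x)\varphi_1\mid b(x)]$ and $E[\chi(y)\psi_2\mid b(y)]$, whose $L^2$ norms are at most $1/2$. We get $|E[\xi\varphi_1\psi_2]|\le\epsilon^2/4$, and the same bound for $\varphi_2\psi_1$. Since $44\eta/p+2\eta^2/p<1$, equation (11) yields

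$$\operatorname{Cov}_\nu(\varphi,\psi)\ge-\epsilon^2. \tag{12}$$

Now let $\varphi,\psi$ be admissible indicators of $(x,y,\Gamma)$, with sections $\varphi^g,\psi^g$ at $\Gamma=g$. Their covariance is

$$\sum_gP(\Gamma=g)\operatorname{Cov}_\nu(\varphi^g,\psi^g)+\operatorname{Cov}(E_\nu\varphi^\Gamma,E_\nu\psi^\Gamma).$$

The last term is nonnegative. Each indicator has at most one nonconstant section; it equals zero below that level and one above it. So only the case in which both are nonconstant at the same level $g$ needs attention.

- If $g=0$, the last term is at least $P(\Gamma=1)P(\Gamma=-1)=\epsilon^2$, and (12) applies.
- If $g=1$, the covariance equals $\epsilon E_\nu[\varphi^1\psi^1]-\epsilon^2E_\nu\varphi^1E_\nu\psi^1$. Association under $\mu$ gives $E_\nu[\varphi^1\psi^1]\ge(1-\eta)(1+\eta)^{-2}E_\nu\varphi^1E_\nu\psi^1$. This suffices because $\epsilon\le1/2$.
- If $g=-1$, apply the preceding argument to $1-\varphi$ and $1-\psi$. ∎

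We next place many such pairs in a stationary sequence without losing association.

**Lemma 17.** *Let $n\ge16m\ell$ be even, and put $Q=120\ell$. There is a stationary associated sequence $(T_i)$ with values in $\{0,\dots,Q\}$ such that, for $j\ge0$,*

$$\operatorname{Cov}(T_0,T_j)\le\ell^{-1}\mathbf 1_{j=0}+C\ell^2(p+m^{-1})\mathbf 1_{j\le2\ell}+C\ell^2n\epsilon\,\mathbf 1_{j\le2n}. \tag{13}$$

*The mean $ET_0$ is at most the right side of (13) at $j=0$. Moreover, for $I=[-n/2,0)$ and $J=[n/2,3n/2)$,*

$$\beta(T_I,T_J)\ge1-\frac{Cm\ell}{p^2n}-Cn\epsilon. \tag{14}$$

*The constant $C$ is absolute.*

*Proof. Construction.* Let $L=(m+1)\ell\le n/8$. Take i.i.d. variables $M_i\in\{0,1,2\}$ with $P(M_i=1)=P(M_i=2)=1/(4L)$. A nonzero $M_i$ is a *mark*.

Call $[t,t+L)$ *valid* if $t$ is its only marked site. Distinct valid intervals are disjoint. Two valid intervals starting at $t$ and $t'$ form a *link* if

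$$M_t=1,\qquad M_{t'}=2,\qquad n\le t'-t<n+L .$$

The starting points of valid intervals are at least $L$ apart, so each belongs to at most one link. Whether two intervals form a link depends only on the marks inside them.

In the *reference model*, take variables $S_i\sim\mathrm{Bernoulli}(\rho)$, $B_i\sim\mathrm{Bernoulli}(p)$ and $\Gamma_i$ distributed as $\Gamma$. They are independent of one another and of $M$. A valid interval starting at $t$ carries the block

$$s_k=S_{[t+k\ell,\;t+(k+1)\ell)},\qquad b_k=B_{t+k\ell}.$$

The *actual model* is defined conditionally on $M$. The two blocks of every link have joint law $\nu$, independently over links, and all other variables are as in the reference model. Put

$$V_i=S_i+2\sum_{|t-i|\le\ell}(B_t+M_t)+20\ell\,(B_i+2M_i),\qquad\tilde T_i=V_i+Q\sum_{t=i-2n}^i\Gamma_t ,$$

and let $T_i=\min(Q,\max(0,\tilde T_i))$. This sequence is stationary.

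The first two terms of $V_i$ sum to less than $20\ell$. Thus $0\le V_i<Q$, and $V_i$ determines $(S_i,B_i,M_i)$ through its parity and its quotient by $20\ell$.

*Association.* Let $\varphi,\psi$ be nondecreasing functions of finitely many $T_i$, and condition on $M$. For a link starting at $t$, group its two blocks with $\Gamma_t$. Every remaining variable forms a group by itself. These groups are independent.

The functions $\varphi,\psi$ are admissible in the group of each link, for two reasons:

- Raising $b_k$ adds at least $2$ to $V_i$ throughout the two adjacent cells. This outweighs any change of $S$ there.
- Raising $\Gamma_t$ adds at least $Q$ to $\tilde T_i$ on $[t,t+2n]$. This interval contains every site affected by the two blocks.

Admissibility is preserved by averaging over other groups. Integrating out one group at a time and using Lemma 16, we obtain $\operatorname{Cov}(\varphi,\psi\mid M)\ge0$.

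Now raise one variable $M_u$. Links that do not contain $u$ are unchanged. In each of the two configurations, at most one link contains $u$, and its cell containing $u$ lies in $[u-\ell,u+\ell]$. By (10), deleting that link does not change the conditional law of

$$\big((S_i)_{|i-u|>\ell},\ B,\ \Gamma\big).$$

This law is therefore the same before and after raising $M_u$. Couple the two configurations so that these variables coincide. On $[u-\ell,u+\ell]$, raising $M_u$ adds at least $2$ to $V_i$, while $S_i$ falls by at most $1$. Hence no $T_i$ decreases.

It follows that $E[\varphi\mid M]$ and $E[\psi\mid M]$ are nondecreasing functions of finitely many independent variables. Their covariance is nonnegative, and so $\operatorname{Cov}(\varphi,\psi)\ge0$.

*Covariances.* Every link has a cell containing neither $0$ nor $j$. By (10), the pair $(T_0,T_j)$ has the same law as in the reference model. There, Lemma 14 gives $\operatorname{Cov}(T_0,T_j)\le\operatorname{Cov}(\tilde T_0,\tilde T_j)$.

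The $\tilde T_i$ are linear in independent variables. The three terms of (13) are the contributions of $S$, of $(B,M)$ and of $\Gamma$. The bound on the mean follows from $T_0\le V_0+Q\sum_{t=-2n}^0|\Gamma_t|$.

*Dependence between $I$ and $J$.* Except on an event of probability at most $Cn\epsilon$, we have $T_i=V_i$ throughout $I\cup J$. Altering random elements on an event of probability $t$ changes $\beta$ by at most $3t$. It is therefore enough to prove (14) for the triples $(S_i,B_i,M_i)$.

Neither window meets both the first and the last cell of a link. By (10), each window separately has its reference law. The product of their laws is thus the reference law on $I\cup J$.

Let $N$ count the links whose first interval lies in $I$. Their second intervals lie in $J$. Let $\Xi$ be the sum of $\xi$ over these links. Both $N$ and $\Xi$ are functions of the triples in $I\cup J$.

The window $I$ contains $K=\lfloor n/(8L)\rfloor\ge n/(16L)$ disjoint intervals $[a,a+4L)$. For each, consider the event that:

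- it has exactly one mark, of value $1$, at some $t\in[a,a+L)$;
- its translate by $n$ has exactly one mark, of value $2$, lying in $[t+n,t+n+L)$.

These events are independent, and each produces a link. Their common probability is $\frac1{16}(1-\frac1{2L})^{8L-2}$, which is at least an absolute constant $2c_*>0$. Hence $P(N<c_*K)\le C/K$.

Given $M$, the terms of $\Xi$ are independent signs. Their mean is $\eta$ in the actual model and $0$ in the reference model. By Chebyshev's inequality, the event $\{N\ge c_*K,\ \Xi>\eta N/2\}$ has probability at least $1-C/(\eta^2K)$ in the actual model, and at most $C/(\eta^2K)$ in the reference model. This proves (14). ∎

### Proof of Theorem 10

*Choice of parameters.* Fix $\delta\in(0,1/4]$ and a positive integer $A_*$. We claim that there are a positive multiple $A$ of $A_*$ and parameters $\ell,m,p,n$, with $n$ even and arbitrarily large, such that

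$$\frac{A^2}\ell\le\delta,\qquad A^2\ell^2\Big(p+\frac1m\Big)\le\delta\theta(2\ell),\qquad A^2\ell^2n\epsilon\le\delta\theta(2n), \tag{15}$$

$$\frac{m\ell}{p^2n}\le\delta,\qquad nP(|e_0|\ge A/4)\le\delta. \tag{16}$$

These inequalities imply the conditions $p\le1/2$, $\epsilon\le1/2$ and $n\ge16m\ell$ of Lemma 17.

In case 1, choose $A>4\|e_0\|_\infty$, then $\ell\ge A^2/\delta$, and then $p=\delta\theta(2\ell)/(2A^2\ell^2)$. Take an even integer $\Lambda\ge\ell/(p^2\delta)$, and put $n=\Lambda m$. As $m\to\infty$, the number $\epsilon$ decays exponentially, whereas $\theta(2n)=\exp(-o(m))$. All five inequalities hold for large $m$.

In case 2, fix $\gamma'\in(\gamma,1)$ and let $n\to\infty$. Take $A$ asymptotic to a sufficiently large constant times $(\log n)^{1/\tau}$, so that the last inequality in (16) holds. Put

$$\ell=\lceil A^2/\delta\rceil,\qquad p=\theta(2\ell)^2,\qquad m=\lceil n^{\gamma'}\rceil .$$

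Then $A^2\ell^2\theta(2\ell)\to0$. Since $2\gamma<\tau$, we have $\ell^\gamma=o(\log n)$, and so $p=n^{-o(1)}$. Consequently,

$$\log(1/\epsilon)=n^{\gamma'-o(1)},\qquad\frac{m\ell}{p^2n}=n^{\gamma'-1+o(1)}.$$

Again all five inequalities hold for large $n$.

*Superposition.* For $k=2,3,\dots$, apply the claim successively with $\delta=2^{-k}$ and $n_k\ge k$. Let $T^{(k)}$ be independent sequences given by Lemma 17, with values in $\{0,\dots,Q_k\}$. Through the choice of $A_*$, we also arrange for $k\ge3$ that

$$A_{k-1}(Q_{k-1}+1)\ \text{ divides }\ A_k,\qquad A_k\ge4\sum_{l<k}A_lQ_l. \tag{17}$$

Define

$$X_i=\sum_{k\ge2}A_kT_i^{(k)} .$$

By Lemma 17 and (15), the mean and variance of the $k$-th term are at most $C2^{-k}$. Its covariance at lag $j\ge1$ is at most $C2^{-k}\theta(j)$. The series therefore converges almost surely and in $L^2$. Its sum is nonnegative and integer-valued, satisfies (H1), and has $c_j\le C\theta(j)$.

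Suppose $|e_i|<A_k/4$. By (17), rounding $Y_i/A_k$ to the nearest integer and reducing modulo $Q_k+1$ recovers $T_i^{(k)}$. By (16), this succeeds at every site of the two windows in (14), except with probability at most $C2^{-k}$. Hence (14)–(16) give

$$\beta_Y(n_k/2)\ge1-C2^{-k}.$$

Since $\beta_Y$ is nonincreasing and $n_k\to\infty$, we conclude that $\beta_Y(n)=1$ for every $n$. ∎
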